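# The Price of Independence in Integrally Private Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a density in an $\varepsilon$-mollifier is $\varepsilon$-integrally private. Releasing $k$ independent draws costs $k\varepsilon$, whereas releasing $k$ copies of one draw costs only $\varepsilon$. We ask what lies in between: what is the least budget for releasing $k$ points, any $t$ of which are *exactly* i.i.d. from the learned density?

For every $t\ge2$, we show that a linear program with $k+3$ variables gives the optimal budget and an optimal sampler. We then solve this program asymptotically. For $\varepsilon\le1$ the budget is $\Theta(\varepsilon\sqrt{tk}+\varepsilon^2k)$, with pure privacy and no error in the marginals. In the high privacy regime it follows a quarter circle, $(1+o(1))\,\varepsilon\sqrt{t(2k-t)}$. For fixed $\varepsilon$, we obtain the cost per point in closed form. It has a phase transition at $t/k=2/(1+e^{\varepsilon/2})$, beyond which it is affine. The upper bounds come from the Schwarz lemma, and the lower bounds hold for all samplers. Differential privacy admits no such saving: there, pairwise independence can already cost $\Omega(k\varepsilon)$.

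## 1 Introduction

Integral privacy requires the likelihood ratio bound of differential privacy for all pairs of datasets, neighbouring or not. Husain, Cranko and Nock (2018) obtain it by learning a density inside a *mollifier*, a set of densities with bounded ratios, and drawing from that density. They point out one drawback: the budget is proportional to the number $k$ of points released.

For independent points this cost is unavoidable. However, many uses of a sample need only limited independence. Pairwise independence fixes the variance of every empirical average. With $t$-wise independence, U-statistics of order $t$ are unbiased, and Chernoff bounds hold down to probabilities $e^{-\Omega(t)}$ (Schmidt et al., 1995). It is therefore natural to ask how much privacy each order of independence costs. Table 1 gives the answer up to constants.

| Released points | Optimal budget |
|---|---|
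| correct one-point marginals ($t=1$) | $\varepsilon$ |
| $t$-wise independent, $2\le t\le k$ (**this paper**) | $\Theta(\varepsilon\sqrt{tk}+\varepsilon^2k)$ |
| independent ($t=k$) | $k\varepsilon$ |

*Table 1: the budget for $k$ points from the mollifier $\mathcal M_\varepsilon$, for $\varepsilon\le1$.*

▷ **The answer is sharp.** We give an exactly optimal sampler (Theorem 4). We find the leading constant of its budget both for small $\varepsilon$ (Theorem 5) and for fixed $\varepsilon$ (Theorem 6). For example, a total budget of one buys $1/\varepsilon$ independent points, but it buys on the order of $1/(t\varepsilon^2)$ points that are $t$-wise independent, for $2\le t\le1/\varepsilon$.

▷ **The main tool** is a sharp $L^1$ inequality for low degree polynomials of biased bits. We place one Blaschke factor on each value of a bit and apply the Schwarz lemma. The phase transition occurs when one of the two factors becomes constant.

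▷ **The scope** is as follows. The upper bounds apply to any learner with outputs in the mollifier, including the boosting algorithm of Husain et al. The lower bounds concern samplers that serve the whole mollifier over a reference without atoms. A smaller class of densities may be cheaper.

§2 reviews earlier work and §3 sets up the problem. §4 gives the sampler and the three theorems. §5 compares with differential privacy and §6 concludes. The theorems are proved in the Appendix.

## 2 Related work

Husain et al. (2020) recast integral privacy as local differential privacy with a whole dataset as the record. Park et al. (2024) found the minimax samplers for one point. For several points, Asoodeh (2026) studies the joint budget needed to reach a prescribed positive error, and arXiv:2612.22436 works under approximate local privacy. We keep privacy pure and allow no error in the marginals of order $t$.

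The closest result is due to Bun et al. (2018, Theorem 5.1). By flattening the likelihood of atypical outputs, they approximate $k$-fold randomized response within total variation $\delta$, using a pure budget $O(\varepsilon\sqrt{k\log(1/\delta)})$ when that quantity is small. Their construction perturbs the marginals. Theorem 5 builds on their flattening idea, makes all marginals of order $t$ exact, and determines the optimal cost of doing so. The hypercube mechanism of Duchi et al. (2018) achieves a square-root saving with exact first moments. Representing a private mechanism by a hidden biased bit is an idea of Kairouz et al. (2015) and Bassily and Smith (2015).

Treating $t$-wise independent bits as a moment problem is standard (Peled et al., 2011). Boppana et al. (2019) showed that the sum of $k$ such unbiased bits can be confined to a window of width $O(\sqrt{tk})$, which explains the order in Table 1. The endpoints of our window are the familiar limits of the extreme zeros of Krawtchouk polynomials (Levenshtein, 1995). Lemmas 8 and 9 are in the tradition of inequalities for polynomials with a prescribed zero (Lachance et al., 1979) and for weighted polynomials (Mhaskar and Saff, 1985). We know of no earlier determination of the privacy cost of $t$-wise independence.

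## 3 Basic definitions and results

▷ **Mollifiers and samplers.** Let $Q_0$ be a public probability measure without atoms on a standard Borel space $\mathcal X$, for instance a Gaussian. For $\varepsilon>0$, the mollifier of Husain et al. is

$$\mathcal M_\varepsilon=\{Q:\ e^{-\varepsilon/2}\le dQ/dQ_0\le e^{\varepsilon/2}\},$$

where $Q$ ranges over probability measures.

**Definition 1.** A *$(k,t)$-sampler* assigns to each $Q\in\mathcal M_\varepsilon$ a law $W_Q$ on $\mathcal X^k$ under which any $t$ coordinates have law $Q^{\otimes t}$. It has *budget* $B$ if $W_Q\le e^BW_{Q'}$ for all $Q,Q'\in\mathcal M_\varepsilon$. We write $B_\varepsilon(k,t)$ for the infimum of these budgets.

Any learner with values in $\mathcal M_\varepsilon$, followed by a sampler with budget $B$, is $B$-integrally private.

▷ **Hidden bits.** Put

$$p=\frac1{1+e^{\varepsilon/2}},\qquad q=1-p,\qquad\theta=q-p=\tanh\frac\varepsilon4 .$$

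For $Q\in\mathcal M_\varepsilon$, both $Q^+=(qQ-pQ_0)/\theta$ and $Q^-=(qQ_0-pQ)/\theta$ are probability measures, and

$$Q_0=pQ^++qQ^-,\qquad Q=qQ^++pQ^-.\tag1$$

So $Q$ and $Q_0$ differ only in the bias of a hidden bit. We write $\mathbb E_p$ and $\mathbb E_q$ for expectations over independent Bernoulli bits $b_1,\dots,b_k$ of mean $p$ or $q$. Their sum is $S$, with mass function $\pi_p$ or $\pi_q$. The likelihood ratio $\pi_q/\pi_p$ is

$$L(s)=e^{\varepsilon(s-k/2)},$$

and we use this formula for real $s$ too.

**Definition 2.** A weight $w:\{0,\dots,k\}\to(0,\infty)$ is *$t$-admissible* if

$$\mathbb E_p[w(S)f]=\mathbb E_q[f]\tag2$$

for every polynomial $f$ in $S$ of degree at most $t$.

**Lemma 3.** *If $w$ is $t$-admissible, then reweighting the Bernoulli$(p)$ bits by $w(S)$ gives a probability law under which they are $t$-wise independent with mean $q$. Hence (2) holds for all polynomials in $b_1,\dots,b_k$ of degree at most $t$.*

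*Proof.* Taking $f=1$ gives total mass one. By exchangeability, any $j\le t$ bits all equal $1$ with probability $\mathbb E_p[w\binom Sj]/\binom kj=q^j$. These probabilities determine the marginals of order $t$. ∎

## 4 Mollifier sampling with limited independence

The sampler correlates the hidden bits and draws everything else independently.

> **Algorithm 1.** Input: $Q\in\mathcal M_\varepsilon$ and a $t$-admissible weight $w$.
>
> 1. Draw $s$ with probability $w(s)\pi_p(s)$.
> 2. Choose a uniformly random subset of $\{1,\dots,k\}$ of size $s$.
> 3. Independently draw $X_i\sim Q^+$ for $i$ in the subset, and $X_i\sim Q^-$ for the other indices.
> 4. Return $(X_1,\dots,X_k)$.

The weight does not depend on the data. Given the normalized ratio $dQ/dQ_0$, step 3 can be done by rejection from $Q_0$, with at most $1/p$ expected proposals per point by (1). From now on $2\le t\le k$, and all constants implicit in $O$, $\Omega$ and $\Theta$ are absolute.

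▷ **Algorithm 1 is exactly optimal.**

**Theorem 4.** *Algorithm 1 is a $(k,t)$-sampler with budget $\log(\max w/\min w)$, and*

$$B_\varepsilon(k,t)=\min_{w\ t\text{-admissible}}\ \log\frac{\max w}{\min w}.$$

(Proof in Appendix, Section A.1.) After rescaling $w$, this is a linear program: minimize $M$ subject to $1\le v(s)\le M$ and $\mathbb E_p[vS^j]=\lambda\,\mathbb E_q[S^j]$ for $0\le j\le t$. In particular, the optimal budget depends neither on $Q_0$ nor on the dimension of $\mathcal X$.

▷ **At high privacy, the budget follows a quarter circle.**

**Theorem 5.** *Let $\varepsilon\le1$ and $0<\delta<1$. For a suitable weight, Algorithm 1 has budget at most*

$$\varepsilon\sqrt{t(2k-t)}+4\varepsilon^2k+5\varepsilon\sqrt{k\log(60\sqrt t/\delta)},\tag3$$

*and its output is also within total variation $\delta$ of $Q^{\otimes k}$. Conversely,*

$$B_\varepsilon(k,t)\ge\varepsilon\sqrt{t(2k-t)}-\varepsilon^2k/2-O(\varepsilon\sqrt k).\tag4$$

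*Moreover, $B_\varepsilon(k,t)=\Theta(\varepsilon\sqrt{tk}+\varepsilon^2k)$.*

(Proof in Appendix, Section A.3.) Write $\tau=t/k$. Whenever $t\to\infty$ and $\varepsilon^2k/t\to0$, the two bounds give

$$\frac{B_\varepsilon(k,t)}{k\varepsilon}\sim\sqrt{1-(1-\tau)^2}.$$

Thus $t=k/2$ already costs about $87\%$ of the full budget, while $t=k/200$ costs about $10\%$.

The upper bound also holds when each coordinate has its own density and reference, since (1) is used one coordinate at a time. It therefore covers randomized response. Taking $t$ of order $\log(1/\delta)$ shows that exact $t$-wise marginals can be added to the guarantee of Bun et al. at a constant factor in the budget.

▷ **At fixed privacy, the cost per point has a phase transition.** Define

$$c=\min\left\{\sqrt{\frac\tau{2-\tau}},\ e^{-\varepsilon/4}\right\},\qquad x_\pm=\frac{(\sqrt q\pm c\sqrt p)^2}{1+c^2}.\tag5$$

The first term attains the minimum exactly when $\tau\le2p$. Let $\zeta_*$ be the positive root of

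$$c\cosh(3\varepsilon/4)\,\zeta^2+(1-c^2)\sinh(\varepsilon/2)\,\zeta=c\cosh(\varepsilon/4),\tag6$$

and put

$$R_\varepsilon(\tau)=\varepsilon x_++(1-\tau)\log\zeta_*-\log\frac{\zeta_*+ce^{\varepsilon/4}}{1+ce^{\varepsilon/4}\zeta_*}.$$

**Theorem 6.** *For all $\varepsilon>0$ and $2\le t\le k$,*

$$B_\varepsilon(k,t)=kR_\varepsilon(t/k)+O\big(\varepsilon\sqrt{k\log k}+\log k\big).$$

(Proof in Appendix, Section A.4.) For $\tau\ge2p$, we have $x_+=1$ and $1/\zeta_*=2\cosh(\varepsilon/2)-1$. The curve is then a straight line:

$$R_\varepsilon(\tau)=\varepsilon-(1-\tau)\log\big(2\cosh(\varepsilon/2)-1\big).$$

Its slope is the Rényi divergence of order two between the hidden bits.

As $\tau\to0$, we have $x_+\to q$ and $c/\zeta_*\to2\sinh(\varepsilon/4)$. Hence

$$R_\varepsilon(\tau)\to\frac\varepsilon2\tanh\frac\varepsilon4,$$

which is the Kullback–Leibler divergence between the hidden bits. For fixed $\varepsilon$, pairwise independence already costs this much per point, and every order $t=o(k)$ costs the same to first order.

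## 5 Discussion: integral privacy versus differential privacy

One might expect limited independence to help under ordinary differential privacy as well. In the worst case, it saves only a constant factor.

**Lemma 7.** *For every $\varepsilon\le1$ there is an $\varepsilon$-differentially private sampler $D\mapsto Q_D$ with the following property. Any $\eta$-differentially private mechanism that releases $k$ pairwise independent points with law $Q_D$ has $\eta=\Omega(k\varepsilon)$.*

*Proof.* Let a dataset consist of $m=\lceil2/\varepsilon\rceil$ records, each an element of $\mathcal M_1$, and let $Q_D$ be their average. Replacing one record multiplies the density by at most $1+(e-1)/m\le e^\varepsilon$.

Run the mechanism on the datasets $(Q,\dots,Q)$. By group privacy, this is a $(k,2)$-sampler for $\mathcal M_1$ with budget $m\eta$. Theorem 5 gives $m\eta=\Omega(k)$. ∎

The saving in Table 1 comes from having one reference $Q_0$ that is within a factor $e^{\varepsilon/2}$ of the output law of *every* dataset. A bound for neighbouring datasets alone does not provide such a reference.

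## 6 Conclusion

The budget $k\varepsilon$ of mollifier sampling pays for full independence. We have determined what each lower order of independence costs, together with a sampler that attains that cost. We leave open the optimal budget on a finite alphabet, where Algorithm 1 remains valid but the proof of its optimality does not apply.

## Appendix: proofs and formal results

### A.1 Proof of Theorem 4

**The sampler.** By Lemma 3 and (1), any $t$ outputs of Algorithm 1 have law $Q^{\otimes t}$. Its full output law is

$$W_Q=\sum_{I\subseteq\{1,\dots,k\}}w(|I|)\,p^{|I|}q^{k-|I|}\ \bigotimes_{i\in I}Q^+\ \bigotimes_{i\notin I}Q^- .$$

Replacing $w$ by $1$ turns this sum into $Q_0^{\otimes k}$. Hence $(\min w)Q_0^{\otimes k}\le W_Q\le(\max w)Q_0^{\otimes k}$ for every $Q$, which gives the stated budget.

**Optimality.** Take any $(k,t)$-sampler with finite budget $B$. Let $\ell$ be the largest measure lying below every $W_Q$. Its density with respect to $W_{Q_0}$ is the essential infimum of their densities. Each $e^{-B}W_Q$ is a common lower bound, so

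$$\ell\le W_Q\le e^B\ell\qquad\text{for all }Q\in\mathcal M_\varepsilon.\tag7$$

Let $\mathcal V$ be the compact convex set of laws on $\{0,\dots,k\}$ whose first $t$ moments agree with those of $\pi_q$. Then

$$\mathcal C=\{v\in\mathbb R^{k+1}:\ v\le\nu\le e^Bv\text{ for some }\nu\in\mathcal V\}$$

is closed and convex.

Since $Q_0$ has no atoms, some measurable $U:\mathcal X\to[0,1)$ is uniform under $Q_0$. For $\varphi=(\varphi_0,\dots,\varphi_{N-1})\in[0,1)^N$, set

$$A_\varphi=\{x:\ (NU(x)+\varphi_{\lfloor NU(x)\rfloor})\bmod1<p\}.$$

Then $Q_0(A_\varphi)=p$. Let $Q_\varphi\in\mathcal M_\varepsilon$ have density $q/p$ on $A_\varphi$ and $p/q$ elsewhere, so that $Q_\varphi(A_\varphi)=q$.

Let $S_\varphi$ count the coordinates of a point of $\mathcal X^k$ that lie in $A_\varphi$. Its law under $W_{Q_\varphi}$ belongs to $\mathcal V$. By (7), the vector $v_\varphi(s)=\ell(S_\varphi=s)$ belongs to $\mathcal C$. So does its average over uniform $\varphi$.

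Fix $x_1,\dots,x_k$ whose cells $\lfloor NU(x_i)\rfloor$ are distinct. For uniform $\varphi$, the count $S_\varphi$ then has law $\pi_p$. By pairwise independence, the remaining points of $\mathcal X^k$ have $W_{Q_0}$-measure at most $\binom k2/N$, and their $\ell$-measure is no larger. Letting $N\to\infty$ gives $\ell(\mathcal X^k)\pi_p\in\mathcal C$.

The corresponding $\nu$ yields an admissible weight $w=\nu/\pi_p$ with $\max w/\min w\le e^B$. Finally, the minimum is attained, because the linear program is bounded below and $w=L$ is admissible. ∎

### A.2 Three lemmas on low degree polynomials

Let $\chi(b)=(q-b)/\sqrt{pq}$, which has mean $0$ and variance $1$ under $\mathbb E_q$. With $c$ as in (5), put $a_b=c\chi(b)$. Thus

$$a_0=ce^{\varepsilon/4}\in(0,1],\qquad a_1=-ce^{-\varepsilon/4}\in(-1,0).$$

For complex $|\zeta|<1$, define

$$m_b(\zeta)=\frac{\zeta+a_b}{1+a_b\zeta},\qquad M_\zeta=\prod_{i=1}^km_{b_i}(\zeta).$$

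Both factors have modulus at most one. If $\tau\ge2p$, then $a_0=1$ and $m_0\equiv1$.

**Lemma 8.** *If $f$ is a polynomial in the bits of degree at most $j\le k$, then*

$$|\mathbb E_q[fM_\zeta]|\le|\zeta|^{k-j}\,\mathbb E_q|f|.$$

*Proof.* The function $\zeta\mapsto\mathbb E_q[fM_\zeta]$ is analytic in the disc and bounded by $\mathbb E_q|f|$. Each monomial of $f$ omits at least $k-j$ bits, so its contribution contains the factor $(qm_1+pm_0)^{k-j}$. At $\zeta=0$ we have $qm_1+pm_0=qa_1+pa_0=0$. The function therefore vanishes to order at least $k-j$, and the Schwarz lemma applies. ∎

The next lemma locates the mass of $|f|\pi_q$. Let $d(s)$ be the distance from $s$ to the interval $[kx_-,kx_+]$.

**Lemma 9.** *Suppose $t<2pk$. Let $f$ be a polynomial in $S$ of degree at most $t$ with $\mathbb E_q|f|=1$. If $d(s)>0$, then*

$$|f(s)|\pi_q(s)\le e^{-d(s)^2/k}.$$

*If $\deg f\le t-2$, the right side can be multiplied by $2c/\sqrt{pq}$.*

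*Proof.* Let $\Phi(z)=\sum_sf(s)\pi_q(s)z^s$. Fix $z=e^{u+i\omega}$ with $u\ne0$ and $|\omega|\le\pi$.

Here $|a_0|,|a_1|<1$. Each $m_b$ has one zero in the disc and modulus one on the circle. By Rouché's theorem, $m_1(\zeta)=zm_0(\zeta)$ for some $|\zeta|<1$. Neither side vanishes, since $m_0$ and $m_1$ have no common zero. Then $M_\zeta=m_0(\zeta)^kz^S$, and Lemma 8 gives

$$|\Phi(z)|\le|\zeta|^{k-\deg f}\,|m_0(\zeta)|^{-k}.\tag8$$

Put $r=|\zeta|^2$ and $X=(r+c^2)/(1+c^2r)$. Since $1-\tau=(1-c^2)/(1+c^2)$,

$$\frac{1-X}{1+X}=(1-\tau)\frac{1-r}{1+r}\le\frac{1-r^{1-\tau}}{1+r^{1-\tau}}.$$

The inequality is $(1-\tau)\tanh y\le\tanh((1-\tau)y)$ with $r=e^{-2y}$. Hence $r^{1-\tau}\le X$.

For one bit, $a_b$ has mean $0$ and variance $c^2$. Therefore

$$X=\frac{\mathbb E_q|\zeta+a_b|^2}{\mathbb E_q|1+a_b\zeta|^2}=x|m_1|^2+(1-x)|m_0|^2,\qquad\text{where }\ \frac x{1-x}=\frac{q|1+a_1\zeta|^2}{p|1+a_0\zeta|^2}.$$

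The triangle inequality gives

$$\frac{(\sqrt q-c\sqrt p)^2}{(\sqrt p+c\sqrt q)^2}\le\frac x{1-x}\le\frac{(\sqrt q+c\sqrt p)^2}{(\sqrt p-c\sqrt q)^2},$$

which says that $x\in[x_-,x_+]$. Substituting in (8) and using Hoeffding's lemma,

$$|\Phi(z)|\le|\zeta|^{t-\deg f}(1-x+xe^{2u})^{k/2}\le|\zeta|^{t-\deg f}e^{kxu+ku^2/4}.$$

Take $u=2d(s)/k$ if $s>kx_+$, and $u=-2d(s)/k$ if $s<kx_-$. Then

$$|\Phi(z)z^{-s}|\le|\zeta|^{t-\deg f}e^{-d(s)^2/k}.$$

Cauchy's coefficient formula proves the first claim.

For the second claim, we bound the average of $|\zeta|^2$ over $\omega$. For $\zeta\ne0$, write $m_b/\zeta=(1+a_b/\zeta)/(1+a_b\zeta)$. Then

$$|\arg(m_b/\zeta)|\le\pi|a_b|/|\zeta|.$$

This is trivial if $|\zeta|\le|a_b|$. Otherwise it follows from $|\arg(1+y)|\le\pi|y|/2$ for $|y|<1$.

Since $z=m_1/m_0$ and $|a_0|+|a_1|=c/\sqrt{pq}$, we obtain $|\zeta|\le\min\{1,A/|\omega|\}$ with $A=\pi c/\sqrt{pq}$. The average of $|\zeta|^2$ is thus at most $4A/(2\pi)=2c/\sqrt{pq}$. ∎

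For the lower bounds we use the orthonormal Krawtchouk polynomials on $N$ bits,

$$K_{N,j}=\binom Nj^{-1/2}\sum_{I\subseteq\{1,\dots,N\},\,|I|=j}\ \prod_{i\in I}\chi(b_i).$$

The following is a standard test vector estimate. Put $s_\pm(n)=qk-\theta n\pm2\sqrt{pq\,n(k-n)}$.

**Lemma 10.** *For every integer $0\le n\le k/2$, there are polynomials $g_\pm$ in $S$ of degree at most $n$ such that $\mathbb E_q[g_\pm^2]=1$ and $\mathbb E_q[Sg_\pm^2]=s_\pm(n)+O(\sqrt k)$.*

*Proof.* For $n=0$, take $g_\pm=1$. Otherwise write $K_j=K_{k,j}$. For one bit, $\mathbb E_q[b\chi]=-\sqrt{pq}$ and $\mathbb E_q[b\chi^2]=p$. It follows that

$$\mathbb E_q[SK_j^2]=qk-\theta j,\qquad\mathbb E_q[SK_{j-1}K_j]=-\sqrt{pq\,j(k-j+1)},$$

and that $\mathbb E_q[SK_iK_j]=0$ when $|i-j|>1$.

Let $l=\lceil\sqrt n\rceil$ and $g_\pm=l^{-1/2}\sum_{j=n-l+1}^n(\mp1)^jK_j$. Then

$$\mathbb E_q[Sg_\pm^2]=qk-\theta n+O(l)\pm\frac{2\sqrt{pq}}l\sum_{j=n-l+2}^n\sqrt{j(k-j+1)}.$$

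Each of the $l-1$ summands is $\sqrt{n(k-n)}+O(\sqrt k)$, and $\sqrt{n(k-n)}/l\le\sqrt k$. ∎

### A.3 Proof of Theorem 5

**The upper bound.** Suppose first that $t+2\ge2pk$. Take $w=L$, which gives independent draws at budget $k\varepsilon$. Then (3) holds, because $t\le\sqrt{t(2k-t)}$ and $k-t\le\theta k+2\le\varepsilon k/4+2$.

Otherwise, define $c$, $x_\pm$ and $d$ using $t+2$ in place of $t$. Then $c^2\le2t/k$ and $2/\sqrt{pq}\le5$. For a polynomial $f$ in $S$ of degree at most $t$ with $\mathbb E_q|f|=1$, let $\mu=|f|\pi_q$. Summing the second bound of Lemma 9 over both tails gives, for every $y\ge0$,

$$\mu(d>y)\le10c\sum_{j\ge0}e^{-(y+j)^2/k}\le30\sqrt t\,e^{-y^2/k}.\tag9$$

Set

$$h=\varepsilon k+\sqrt{k\log(60\sqrt t/\delta)},\qquad\eta=\frac\delta2(1-e^{-\varepsilon h}).$$

Note that $h\ge\sqrt k$, that $\varepsilon\le h/k$, and that $30\sqrt t\,e^{-h^2/k}\le\delta/2$.

Let $J=[L(kx_--2h),\,L(kx_++2h)]$. We look for an admissible weight with $w(s)\in J_s$ for all $s$, where

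$$J_s=\begin{cases}[(1-\eta)L(s),\,(1+\eta)L(s)]&\text{if }d(s)\le h,\\ J&\text{otherwise.}\end{cases}$$

Every $J_s$ is contained in $J$.

As $w$ ranges over $\prod_sJ_s$, the functionals $f\mapsto\mathbb E_q[(w/L-1)f]$ on polynomials of degree at most $t$ form a compact convex set. A weight is admissible exactly when its functional is zero. By separation, it suffices to find, for each $f$ with $\mathbb E_q|f|=1$, a weight at which the functional is nonnegative.

Take $w(s)$ to be the upper endpoint of $J_s$ where $f(s)\ge0$, and the lower endpoint elsewhere. Then $(w/L-1)f\ge\eta|f|$ where $d\le h$, and $(w/L-1)f\ge(1-e^{\varepsilon(d-2h)})|f|$ elsewhere. Hence

$$\mathbb E_q[(w/L-1)f]\ge\eta\,\mu(d\le h)-\int_0^\infty\varepsilon e^{\varepsilon y}\mu(d>2h+y)\,dy.$$

By (9), the first term is at least

$$\frac\eta2\ge\frac\delta4\,\varepsilon he^{-\varepsilon h}\ge\frac\delta4\,\varepsilon\sqrt k\,e^{-h^2/k}.$$

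The integral is at most

$$30\sqrt t\,\varepsilon e^{-4h^2/k}\int_0^\infty e^{-y^2/k}dy\le\frac\delta2\,\varepsilon\sqrt k\,e^{-3h^2/k},$$

which is smaller. So an admissible weight with $w(s)\in J_s$ exists.

Its budget is at most $\varepsilon k(x_+-x_-)+4\varepsilon h$. This proves (3), because

$$k(x_+-x_-)=2\sqrt{pq}\,\sqrt{(t+2)(2k-t-2)}\le\sqrt{t(2k-t)}+2\sqrt k.$$

Using (9) with $f=1$, the total variation between $w\pi_p$ and $\pi_q$ is at most $\eta+\pi_q(d>h)\le\delta$. Steps 2–4 of Algorithm 1 map $\pi_q$ to $Q^{\otimes k}$, so the same bound holds for the output.

**The lower bound (4).** Let $w$ be an optimal weight and write $B=B_\varepsilon(k,t)$. For any $f\ge0$ of degree at most $t$ that is not identically zero, (2) gives

$$\min w\le\frac{\mathbb E_q[f]}{\mathbb E_p[f]}\le\max w.\tag{10}$$

Take $n=\lfloor t/2\rfloor$ and $g_-$ from Lemma 10. Apply (10) to $g_-(S)^2$ and to $g_-(k-S)^2$. Reflection exchanges $\pi_p$ and $\pi_q$, so both $1/\min w$ and $\max w$ are at least $\mathbb E_p[g_-^2]=\mathbb E_q[g_-^2/L]$. By Jensen's inequality,

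$$B\ge\varepsilon\big(k-2s_-(n)\big)-O(\varepsilon\sqrt k).$$

Since $2\sqrt{pq}\ge1-\theta$, we have

$$k-2s_-(n)\ge2\sqrt{n(k-n)}-2\theta k\ge\sqrt{t(2k-t)}-\sqrt{2k}-\varepsilon k/2.$$

This proves (4).

**The order of the budget.** Put $y=\theta\sqrt k$. Since $\mathbb E_p[w]=1$, we have $e^{-B}\le w\le e^B$. Matching first moments gives

$$\theta k=\mathbb E_p[(w-1)(S-pk)]\le(e^B-1)\sqrt k/2.$$

Hence $B\ge\log(1+2y)$.

Under $w\pi_p$, the sum $S$ has mean $qk$ and variance $pqk$. Chebyshev's and Hoeffding's inequalities give

$$1-y^{-2}\le(w\pi_p)(S\ge k/2)\le e^B\pi_p(S\ge k/2)\le e^{B-y^2/2}.$$

Use the first bound when $y\le2$ and the second when $y\ge2$. In both cases $B\ge(y+y^2)/6$. As $\theta\ge\varepsilon/5$, we obtain

$$B=\Omega(\varepsilon\sqrt k+\varepsilon^2k).$$

The error terms in (4) are therefore $O(B)$, so $\varepsilon\sqrt{tk}=O(B)$ as well. The matching upper bound is (3) with $\delta=1/2$. ∎

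### A.4 Proof of Theorem 6

We return to the parameters in (5). As $\zeta$ runs from $|a_1|$ to $1$, the ratio $m_1/m_0$ runs continuously from $0$ to $1$. Clearing denominators turns the equation $m_1/m_0=e^{-\varepsilon}$ into (6), which has only one positive root. Thus $|a_1|<\zeta_*<1$.

In the rest of the proof, $m_0$, $m_1$ and $M$ are evaluated at $\zeta_*$, where they are positive. Put

$$\Lambda=e^{\varepsilon k/2}m_0^{-k}\zeta_*^{\,k-t}.$$

Since $M=m_0^ke^{-\varepsilon S}$, we have

$$\mathbb E_p[f]=\Lambda\,\zeta_*^{-(k-t)}\,\mathbb E_q[fM]\quad\text{for all }f,\qquad\Lambda\,L(kx_+)=e^{kR_\varepsilon(\tau)}.\tag{11}$$

We show that the best achievable values of $1/\min w$ and $\max w$ are essentially $\Lambda$ and $L(kx_+)$.

**The upper bound.** Let $f$ be a polynomial in $S$ of degree at most $t$. Lemma 8 and (11) give

$$|\mathbb E_p[f]|\le\Lambda\,\mathbb E_q|f|.$$

In particular, $\Lambda\ge1$.

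Let $h=\sqrt{k\log(3k+3)}$ and $I=\{s:s\le kx_++h\}$. We claim that $\mathbb E_q[1_{I^c}|f|]\le\frac13\mathbb E_q|f|$. If $t<2pk$, this follows from Lemma 9. Otherwise $x_+=1$ and $I^c$ is empty. Consequently,

$$\left|\mathbb E_q[1_{I^c}f]-\frac{\mathbb E_p[f]}{3\Lambda}\right|\le\frac23\,\mathbb E_q|f|\le\mathbb E_q[1_I|f|].$$

By the Hahn–Banach theorem, the functional inside the absolute value equals $\mathbb E_q[\xi1_If]$ for some function $\xi$ with $|\xi|\le1$. Hence

$$w=\frac1{3\Lambda}+(1+\xi)1_IL$$

is positive and admissible. Since $\Lambda\ge1$ and $x_+\ge q\ge1/2$,

$$\frac{\max w}{\min w}\le1+6\Lambda L(kx_++h)\le7e^{kR_\varepsilon(\tau)+\varepsilon h}.$$

**The lower bound on $\max w$.** Let $w$ be any admissible weight. Put

$$\rho=\frac{c^2}{1+c^2}=\min\{\tau/2,p\}<\frac12,$$

so that $kx_+=s_+(k\rho)$. The integer $n=\lfloor\min\{(t-1)/2,pk\}\rfloor$ is within $2$ of $k\rho$. With $g_+$ from Lemma 10, we therefore have

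$$s_0:=\mathbb E_q[Sg_+^2]-1=kx_++O(\sqrt k).$$

The polynomial $f=(S-s_0)g_+^2$ has degree at most $t$, and $\mathbb E_q[f]=1$. Its positive part $f_+$ is supported on $\{S>s_0\}$ and is at most $(k+1)g_+^2$. Thus

$$1=\mathbb E_p[wf]\le(\max w)\,\mathbb E_q[f_+/L]\le(\max w)\,\frac{k+1}{L(s_0)}.$$

It follows that

$$\log\max w\ge\log L(kx_+)-O(\varepsilon\sqrt k+\log k).\tag{12}$$

**The upper bound on $\min w$.** For $0\le N\le k$, let $n_N=\lfloor(N+1)\rho\rfloor$, a mode of the binomial law with parameters $(N,\rho)$. Write $n=n_N$ and

$$K=K_{N,n},\qquad G=\prod_{i\le N}(1+\zeta_*a_{b_i}),\qquad M_N=\prod_{i\le N}m_{b_i}.$$

Since $GM_N=\prod_{i\le N}(\zeta_*+c\chi(b_i))$, orthogonality gives

$$\mathbb E_q[KGM_N]=\binom Nn^{1/2}c^n\zeta_*^{\,N-n},\qquad\mathbb E_q[G^2M_N]=\zeta_*^{\,N}(1+c^2)^N.$$

The Cauchy–Schwarz inequality, with the positive weight $M_N$, now yields

$$\mathbb E_q[K^2M_N]\ge\zeta_*^{\,N-2n}\binom Nn\rho^n(1-\rho)^{N-n}\ge\frac{\zeta_*^{\,N-2n}}{k+1}.\tag{13}$$

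We choose $N$ and a test function according to the phase.

- If $t<2pk$, take $N=k$. Then $n=\lfloor t/2+\rho\rfloor=\lfloor t/2\rfloor$. Let $f=K^2$.
- If $t\ge2pk$, then $\rho=p$ and $m_0=1$. The sequence $N-2n_N$ starts at $0$ and moves in steps of $\pm1$. It ends at a value at least $k-t$, since $2n_k\le2pk+2p<t+1$. Choose $N$ with $N-2n_N=k-t$, and let $f=K^2\prod_{i>N}(1-b_i)$.

In both cases $f\ge0$ has degree at most $t$, and (13) gives

$$\frac{\mathbb E_q[fM]}{\mathbb E_q[f]}\ge\frac{\zeta_*^{\,k-t+1}}{k+1}.$$

By Lemma 3, inequality (10) applies to this $f$. Together with (11), it gives $1/\min w\ge\Lambda\zeta_*/(k+1)$.

Finally, $\zeta_*>ce^{-\varepsilon/4}$ and $c\ge\min\{k^{-1/2},e^{-\varepsilon/4}\}$. Hence

$$\log(1/\min w)\ge\log\Lambda-O(\varepsilon+\log k).$$

Adding (12), and using (11) and Theorem 4, we obtain

$$B_\varepsilon(k,t)\ge kR_\varepsilon(\tau)-O(\varepsilon\sqrt k+\log k).$$

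Together with the upper bound, this proves the theorem. ∎
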